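# How Many Blocks Does a Matrix Product State Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilayer parameterized quantum circuit (MPQC) repeats one block, made of single-qubit rotations and a fixed pattern of CNOT gates. Du, Hsieh, Liu and Tao asserted that the number of blocks needed to generate a matrix product state (MPS) is bounded in terms of its bond dimension $D$ alone. Their bound fails without ancillary qubits. We prove that, with ancillary qubits, the number of blocks is indeed independent of the length of the chain. For every $\gamma>0$, every $N$-qubit MPS is generated to error $\epsilon$ by $\mathrm{poly}(D)$ blocks on $\mathrm{poly}(D)\,N(N/\epsilon)^\gamma$ qubits. In addition, an absolute constant number of blocks suffices on a number of qubits that is polynomial in $N/\epsilon$ for each fixed $D$. We use no post-selection, translation invariance, injectivity or bound on the correlation length. In particular, all MPS of bounded bond dimension can be prepared in constant depth and almost linear size with fan-out gates, or with measurements and feedforward.

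## I. Introduction

Circuit depth is scarce on quantum devices, so the value of a quantum generative model depends on what it can express with few layers. Matrix product states are a natural test. They describe one-dimensional ground states and sequential data, and the obvious circuit for them acts on one site after another [2].

Du, Hsieh, Liu and Tao [1] compared two types of parameterized quantum circuits. A tensor network circuit (TPQC) follows the layout of an MPS or a tree. An MPQC repeats a single block containing at most as many CNOT gates as qubits. Theorem 4 of [1] states that $O(\mathrm{poly}(\log D))$ blocks represent any MPS of bond dimension $D$.

The argument in [1] counts the bond dimension that the CNOT gates can create, which does not show that a given MPS is reached. Without ancillas the statement is in fact false. For $D=2^k$, the products of $N/2k$ arbitrary $2k$-qubit states have bond dimension at most $D$ and form a manifold of dimension $N(D^2-1)/k$. There are finitely many CNOT patterns, and $L$ blocks carry at most $3NL$ parameters. Exact representation therefore needs $L\ge (D^2-1)/3k$.

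This count does not touch the most striking feature of the claim, which is that $N$ does not appear in it. Two questions remain. (1) Can an MPQC of polynomial size generate every MPS with a number of blocks independent of $N$? (2) If so, how must that number grow with $D$?

Earlier constructions do not settle these questions. A balanced tree prepares any MPS in depth $O(\log N)$ for fixed $D$ [3, 5]. Malz, Styliaris, Wei and Cirac [4] reach depth $O(\log\log(N/\epsilon))$ with measurements for translation-invariant MPS. Murota et al. [5] make that construction exact and also treat independent random tensors. Constant depth is known for special families [6–8], and for all states if exponentially many ancillas are allowed [9]. Combining [4] with [9] gives constant depth and polynomial size when the correlation length is bounded. A general MPS, however, has correlations at several length scales, which vary along the chain and grow with $N$.

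We answer both questions. The number of blocks can be independent of $N$ with almost linearly many qubits, and at polynomial cost it need not grow with $D$ either.

We first organize the chain into a tree whose height is independent of $N$, in analogy with Simon's factorization forests [10]. At each node with many children, a fixed number of modes of the bond survive and all others die out. Using Kitaev's theorem on almost-idempotent channels [11], we show that such a node is close to a noiseless memory that is occasionally reset, with errors whose sum over the children is small. Local filters then remove these errors with constant total success probability, as in [5].

Finally, we run all levels of the tree at once by nested port-based teleportation [12, 13]. For this purpose we give a constant-depth teleportation circuit, suggested by the use of oscillators in [14].

## II. Definitions and Preliminaries

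### A. Tensor Networks

Let $D\ge2$. We write $\mathrm{MPS}(n,D)$ for the set of unit vectors $\psi\in E_1\otimes\cdots\otimes E_n$ with $\dim E_j\le D$ and Schmidt rank at most $D$ across every cut of the chain.

Such a vector has a canonical form $\psi=V_n\cdots V_1$, where $V_j:H_{j-1}\to E_j\otimes H_j$ are isometries, $H_0=H_n=\mathbb C$, and $\dim H_j$ is the Schmidt rank at cut $j$ [2]. Tracing out $E_j$ gives a channel $T_j$. The bond state $\rho_j=T_j\cdots T_1(1)$ is invertible, and its eigenvalues are the squared Schmidt coefficients.

For an interval $I=(s,t]$, put $V_I=V_t\cdots V_{s+1}$ and $T_I=T_t\cdots T_{s+1}$. Let $\Omega_I$ be the result of applying $V_I$ to a purification of $\rho_s$. It purifies the reduced state $\sigma_I$ of $\psi$ on $I$, using a system of dimension at most $D^2$. Hence $G_I=\operatorname{supp}\sigma_I$ has dimension at most $D^2$, and $V_I$ maps into $G_I\otimes H_t$. If $I$ is divided into intervals $I_1,\dots,I_m$, then

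$$G_I\subseteq G_{I_1}\otimes\cdots\otimes G_{I_m}.\tag{1}$$

For $0<\lambda<1$, we can arrange that all $\rho_j\ge\lambda$ by moving $\psi$ a distance at most

$$nD\sqrt{2\lambda}.\tag{2}$$

Indeed, deleting a Schmidt term of weight below $\lambda$ and renormalizing moves $\psi$ by at most $\sqrt{2\lambda}$. It lowers one Schmidt rank and raises none, because the projection can be applied on either side of the cut. At most $nD$ deletions occur.

### B. Quantum Channels

Give the matrices on a bond with state $\rho$ the *weighted norm* $\|X\|_\rho=\|\rho^{-1/4}X\rho^{-1/4}\|_2$. If a channel $T$ maps $\rho$ to $\rho'$, its adjoint for these norms is the Petz channel [15]

$$T^\dagger(Y)=\rho^{1/2}\,T^*(\rho'^{-1/2}Y\rho'^{-1/2})\,\rho^{1/2},$$

where $T^*$ is the Hilbert–Schmidt adjoint. Since $T^\dagger T$ is a channel, the singular values of $T$ satisfy $1=s_1\ge s_2\ge\cdots\ge0$. We pad them with zeros and define

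$$w_k(T)=s_1\cdots s_k=\|\wedge^kT\|.$$

Then $w_1=1$, $w_{D^2+1}=0$, and $w_k(T'T)\le w_k(T')w_k(T)$.

If all bond states are at least $\lambda$, then $\|X\|_2\le\|X\|_\rho\le\lambda^{-1/2}\|X\|_2$. A linear map $S$ between bonds with weighted operator norm at most $\tau$ therefore satisfies

$$\|S\|_\diamond\le D\tau/\sqrt\lambda.\tag{3}$$

By an *algebra* we mean a direct sum of full matrix algebras, written as block-diagonal matrices. The linear error bound in the next result is essential for us.

**Proposition 1** (Kitaev [11, Secs. 1.2 and 12.2]). *There are absolute constants $\eta_0,C>0$ with the following property. If a channel $\Phi$ on a finite-dimensional system has $\|\Phi^2-\Phi\|_\diamond\le\eta\le\eta_0$, then there are an algebra $\mathcal A$ and channels $\mathrm{Dec}$ into $\mathcal A$ and $\mathrm{Enc}$ out of $\mathcal A$ such that*

$$\|\mathrm{Enc}\,\mathrm{Dec}-\Phi\|_\diamond\le C\eta,\qquad\|\mathrm{Dec}\,\mathrm{Enc}-\mathrm{id}_{\mathcal A}\|_\diamond\le C\eta.$$

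We write $T\le S$ if $S-T$ is completely positive. The *reset* channel $\mathcal R$ replaces its input by the maximally mixed state of the output system.

**Proposition 2.** *Let $T,S$ be channels from dimension $d$ to dimension $d'$, with isometric dilations $V,W$.*

1. *If $\|T-S\|_\diamond\le\eta$, then $T\le S+dd'\eta\,\mathcal R$.*
2. *If $T\le cS$, then $V=\sqrt c\,(X\otimes1)W$ for a contraction $X$ between the environments.*

*Proof.* The unnormalized Choi matrix of $T-S$ has norm at most $d\eta$, and that of $\mathcal R$ is $1/d'$. This gives part 1. For part 2, reshape $V$ and $W$ into matrices that map the input and output indices to the environment. The hypothesis becomes $V^\dagger V\le cW^\dagger W$, which gives $X$. ∎

### C. Quantum Circuits

A *fan-out* gate is a set of CNOT gates with a common control. A layer of a *circuit* consists of arbitrary single-qubit gates followed by fan-out gates on disjoint qubits. The *width* is the number of qubits.

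A circuit $U$ *prepares* $\phi$ with error $\delta$ if $\|U|0\rangle-|\phi\rangle|0\rangle\|\le\delta$. It *heralds* $\phi$ with probability $p$ if, for some unit vector $\chi$,

$$U|0\rangle=\sqrt p\,|1\rangle|\phi\rangle|0\rangle+\sqrt{1-p}\,|0\rangle|\chi\rangle.$$

We use the following known results.

**Proposition 3.** *Each of the following is exact and returns its ancillas to zero.*

1. *The OR of $m$ bits can be computed in depth $O(1)$ and width $O(m\log 2m)$* [16].
2. *Any unitary of dimension $d$ can be implemented in depth $O(1)$ and width $d^{O(1)}$* [14, Theorem 1.1].
3. *Adding a control qubit to a circuit multiplies its depth and width by $O(1)$* [17].
4. *A state heralded with known probability $\Omega(1)$ can be prepared with $O(1)$ uses of the heralding circuit, its inverse, reflections about $|0\rangle$, and gates on $O(1)$ qubits* [18].

Part 2 is needed only for the absolute bound in Section IV. Elsewhere, standard synthesis in depth $d^{O(1)}$ would serve. The next statement trades a small heralding probability for width.

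**Proposition 4.** *A state heralded with probability $p$ in depth $t$ and width $m$ can be prepared exactly in depth $O(t)$ and width $O\big((m/p)\log^{O(1)}(2m/p)\big)$.*

*Proof.* By Proposition 3 we may assume $p<1/4$. The failure state $\chi$ can then be prepared exactly. Undo its preparation when the flag is $0$, obtaining $\sqrt p|1\rangle|\phi\rangle+\sqrt{1-p}|0\rangle|0\rangle$. Take $K$ copies, where $K\in[1/p,2/p)$ is a power of two. With probability $\Omega(1)$, exactly one flag is set.

XOR all data registers into a fresh output register, and XOR that register back into each flagged copy. XOR the numbers of the flagged copies into a fresh index register, and flip the flag of the copy that it names. All flags now vanish precisely when exactly one was set. On this event the state is $|\phi\rangle|+\rangle^{\otimes\log K}|0\rangle$. Apply Hadamard gates to the index and use Proposition 3(4). ∎

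We also need the *segmented copy*. Given flags $f_1,\dots,f_m$ and words $y_1,\dots,y_m$, it returns for every $j$ the word at the last flagged position before $j$. It has constant-depth AND/OR/NOT circuits with $O(m\log^2 2m)$ wires per bit of a word; see [19] for sharper bounds.

To see this, compute the OR of the flags in each dyadic interval. An AND of $O(\log 2m)$ bits then decides whether any given interval is free of flags. Use this to find the last flagged word in each dyadic interval. For each $j$, select the last flagged interval in the dyadic decomposition of $[1,j)$. Proposition 3(1) turns this into a constant-depth quantum circuit that XORs the answers into target registers.

### D. Parameterized Quantum Circuits

Following [1], a *block* on $Q$ qubits is a layer of trainable single-qubit gates followed by a fixed sequence of at most $Q$ CNOT gates between arbitrary pairs. An MPQC applies $L$ blocks with the same CNOT sequence to $|0\rangle^{\otimes Q}$. It *generates $\psi$ within $\epsilon$* if the reduced state on designated output qubits is within trace distance $\epsilon$ of $\psi$. Measuring these qubits then samples the Born distribution of $\psi$ within $\epsilon$ in total variation.

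**Proposition 5.** *The output of a circuit of depth $t$ and width $m$ is generated exactly by an MPQC with $t$ blocks on $4mt$ qubits.*

*Proof.* Take registers $R_1,\dots,R_{t+1}$ of $m$ qubits each. The CNOT sequence applies the fan-out gates of layer $i$ to $R_i$, for every $i\le t$, and then shifts the registers cyclically by $mt$ SWAP gates. It has at most $4mt$ CNOT gates, and we add idle qubits to reach that number.

In block $i$, place the single-qubit gates of layer $i$ on $R_i$ and identities elsewhere. CNOT gates fix the all-zero registers, so the data pass through the layers in order and end in $R_{t+1}$. ∎

At the cost of squaring the width, the CNOT sequence can be made to depend only on $m$ and $t$, as in [20]. A fan-out layer is a product of CZ gates up to Hadamard gates. Any such product is obtained by computing all pairwise parities into ancillas, applying single-qubit phases and uncomputing.

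## III. Expressive Power of MPQCs with Few Blocks

Our main result is the following.

**Theorem 6.** *Let $N,D\ge2$ and $0<\epsilon<1$, and let $\psi$ be any $N$-qubit MPS of bond dimension at most $D$.*

*(a) For every $\gamma>0$ there is a constant $c$, depending only on $\gamma$, such that an MPQC with at most $D^c$ blocks on at most $D^cN(N/\epsilon)^\gamma$ qubits generates $\psi$ within $\epsilon$.*

*(b) There are an absolute constant $L_0$ and a function $g$ such that an MPQC with at most $L_0$ blocks on at most $(N/\epsilon)^{g(D)}$ qubits generates $\psi$ within $\epsilon$.*

*Proof.* Theorem 7 below organizes the chain into a shallow tree, and Theorem 10 treats its nodes of large degree. Theorem 11 assembles the nodes into a circuit.

For (a), apply Theorem 11 with $q=q_0=\lceil5/\gamma\rceil$ and $M=\lceil D^{c}(N/\epsilon)^{1/q}\rceil$, where $c$ is the constant of that theorem. The error is at most $\epsilon$, and the width is $O_\gamma(ND^cM^5)$. Proposition 5 gives the claim after enlarging $c$. Part (b) follows from Theorem 13 and Proposition 5. ∎

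### A. A Tree of Bounded Height

Fix $\kappa=D^{-C_0}$, where $C_0$ is a large absolute constant chosen in the proof of Theorem 10. Given $0<\tau<1$, call a division of $I$ into intervals $I_1,\dots,I_m$ *stable* if, for some $k$,

$$w_k(T_I)\ge e^{-\kappa}\qquad\text{and}\qquad s_{k+1}(T_{I_j})\le\tau\quad\text{for all }j.\tag{4}$$

Thus $k$ modes survive the whole of $I$, while all other modes die within each part.

**Theorem 7.** *Let $b\ge2$ be an integer and $\ell=\lceil\kappa^{-1}\ln(2/\tau)\rceil$. Every $\psi\in\mathrm{MPS}(n,D)$ has a tree of intervals of height $O(D^2(1+\log_b\ell))$, whose root is the chain and whose leaves are the sites. Every internal node has at least two children. Either it has at most $b$ children, or they form a stable division.*

*Proof.* Let $h_k$ bound the height needed for intervals with $w_k\ge e^{-\kappa}$. There are no such intervals for $k=D^2+1$, so take $h_{D^2+1}=0$.

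Suppose $w_k(T_I)\ge e^{-\kappa}$. Scan $I$ from the left, repeatedly cutting off the shortest *piece* with $w_{k+1}<e^{-\kappa}$. A piece without its last site is empty or has $w_{k+1}\ge e^{-\kappa}$. The same holds for the remainder at the right end. The pieces and the remainder therefore have trees of height at most $h_{k+1}+1$.

Collect the pieces into *groups* of $\ell$ consecutive pieces. The leftover pieces and the remainder form the *tail*. Each group, and the tail, is assembled by $\lceil\log_b\ell\rceil$ levels of nodes with at most $b$ children.

A group $J$ has $w_{k+1}(T_J)\le e^{-\kappa\ell}\le\tau/2$ and $w_k(T_J)\ge e^{-\kappa}\ge1/2$. Hence $s_{k+1}(T_J)\le\tau$, and the groups form a stable division of their union. One binary node attaches the tail. We omit empty nodes and suppress nodes with one child.

This gives $h_k\le h_{k+1}+3+\lceil\log_b\ell\rceil$. The whole chain has $w_1=1$, which completes the proof. ∎

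### B. Stable Nodes

We need two rigidity statements with linear error. The first turns information about eigenvalues into a norm bound. It lets us pass from weighted norms to the trace norm without losing a factor that depends on $\lambda$.

**Proposition 8.** *Let $\Psi$ be a contraction of a $k$-dimensional complex normed space, with real eigenvalues $1-\mu_1,\dots,1-\mu_k$. If $\mu>0$ and $\sum_i\mu_i\le\mu$, then $\|1-\Psi\|\le6k^2\mu$.*

*Proof.* Put $A=1-\Psi$, and note that all $\mu_i\ge0$. For $t\ge0$, the inverse of $1+tA=(1+t)-t\Psi$ has norm at most $1$. Fix a unit vector $x$ and a unit functional $f$ with $f(Ax)=\|Ax\|$. By Cramer's rule,

$$\operatorname{Re}f\big((1+tA)^{-1}x\big)=\frac{p(t)}{\prod_i(1+t\mu_i)}$$

for a real polynomial $p$ of degree at most $k-1$. On $[0,1/\mu]$ the denominator is at most $e$, so $|p|\le e$ there. Markov's inequality for polynomials gives $|p'(0)|\le2e(k-1)^2\mu$. Differentiating the identity at $0$ yields $\|Ax\|\le|p'(0)|+\mu\le6k^2\mu$. ∎

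**Proposition 9.** *Let $\mathcal A,\mathcal B$ be algebras of the same dimension $k$. Let $\Theta:\mathcal A\to\mathcal B$ and $\Theta':\mathcal B\to\mathcal A$ be channels with $\|\Theta'\Theta-\mathrm{id}\|_\diamond\le\eta$. If $k^2\eta$ is below a small absolute constant, then $\Theta$ is within $O(k^2\eta)$ of a $*$-isomorphism in diamond norm.*

*Proof.* The map $\Theta$ is injective, hence bijective, and $\Theta^{-1}=(\Theta'\Theta)^{-1}\Theta'$ has diamond norm at most $2$. It follows that $\|\Theta\Theta'-\mathrm{id}\|_\diamond\le2\eta$.

Let $\omega$ be a maximally entangled state between one $d\times d$ summand of $\mathcal A$ and a reference. Write $(\Theta\otimes\mathrm{id})\omega=\sum_ip_i\varphi_i$, with orthogonal pure states $\varphi_i$ each supported in one summand of $\mathcal B$. The states $\omega_i=(\Theta'\otimes\mathrm{id})\varphi_i$ satisfy

$$\sum_ip_i(1-\operatorname{Tr}\omega\omega_i)\le\eta,\qquad\|\omega_i-\omega_j\|_1\ge2-4\eta\quad(i\ne j).$$

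The second inequality follows by applying $\Theta\otimes\mathrm{id}$. Two states with overlap at least $0.9$ with $\omega$ are within $4\sqrt{0.1}<1.3$ of each other. So at most one $\omega_i$ has such an overlap, and the others have total weight at most $10\eta$.

On this summand, $\Theta$ is therefore within $10d\eta$ of a map $X\mapsto AXA^\dagger$ into one summand of $\mathcal B$, with $1-10d\eta\le A^\dagger A\le1$. Replace $A$ by the isometry in its polar decomposition. Doing this for every summand gives a map $\alpha$ within $O(k^2\eta)$ of $\Theta$ that embeds each summand isometrically into one summand.

In the same way $\Theta'$ gives a map $\alpha'$. Both $\alpha'\alpha$ and $\alpha\alpha'$ are within distance $1$ of the identity, so the maps induced on the sets of summands are mutually inverse. Matched summands then have equal size, and the isometries are unitary. ∎

From now on, the sites of each child $I_j$ of a node are stored in a single register $G_{I_j}$, as (1) permits.

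**Theorem 10.** *Suppose that all bond states are at least $\lambda$, and let $\tau=\kappa\sqrt\lambda/(nD)$. At a stable node $I$ with $m$ children, $\Omega_I$ can be heralded with probability at least $1/2$, in depth $O(1)$ and width $m(D\log 2m)^{O(1)}$.*

*Proof.* In this proof, write $T_1,\dots,T_m$ for the channels of the children, and take $k$ from (4). For $U=T_j$ or $U=T_jT_{j-1}$, define

$$\eta(U)=\kappa/n-\ln w_k(U).$$

Put $\eta_j=\eta(T_j)$ and $\delta_j=\eta(T_jT_{j-1})\ge\max(\eta_{j-1},\eta_j)$. Submultiplicativity, applied separately to the even and the odd pairs, gives

$$\sum_j\eta_j\le2\kappa,\qquad\sum_j\delta_j\le3\kappa.\tag{5}$$

We write $S\approx_\eta S'$ for $\|S-S'\|_\diamond\le D^{O(1)}\eta$. The hidden exponents do not depend on $C_0$. We choose $C_0$ so large that all these errors meet the smallness conditions used below.

*Step 1: approximate projectors.* Let $\Psi$ be $U^\dagger U$ or $UU^\dagger$, and let $P$ be its spectral projector for the $k$ largest eigenvalues. We claim that

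$$\Psi\approx_{\eta(U)}P.\tag{6}$$

Since $s_{k+1}(U)\le\tau$, equation (3) gives $\|\Psi(1-P)\|_\diamond\le\kappa/n$. On the range of $P$, the channel $\Psi$ contracts the trace norm, and $\sum_{i\le k}(1-s_i^2)\le2\eta(U)$. In the induced trace norm, Proposition 8 gives

$$\|(1-\Psi)P\|\le12k^2\eta(U)\|P\|.$$

The identity $P=\Psi-\Psi(1-P)+(1-\Psi)P$ first shows that $\|P\|\le4$. It then gives (6), because the diamond norm is at most $D^2$ times the induced trace norm.

*Step 2: an algebra on each bond.* Let $\Phi_j=T_jT_j^\dagger$, with projector $P_j$. By (6), $\Phi_j^2\approx_{\eta_j}\Phi_j$. Proposition 1 gives an algebra $\mathcal A_j$ and channels with

$$\mathrm{Enc}_j\mathrm{Dec}_j\approx_{\eta_j}\Phi_j\approx_{\eta_j}P_j,\qquad\mathrm{Dec}_j\mathrm{Enc}_j\approx_{\eta_j}\mathrm{id}.\tag{7}$$

The map $\mathrm{Dec}_j$ is injective on the range of $P_j$, and $\mathrm{Dec}_jP_j\mathrm{Enc}_j$ is close to the identity and so invertible. Hence $\dim\mathcal A_j=k$.

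Put $F_j=\mathrm{Dec}_jT_j$. Since $(1-P_j)T_j$ has weighted norm at most $\tau$,

$$\mathrm{Enc}_jF_j\approx_{\eta_j}T_j.\tag{8}$$

*Step 3: consecutive algebras agree.* Let $j\ge2$ and $U=T_jT_{j-1}$, and let $Q$ be the projector of $U^\dagger U$. In weighted norms,

$$s_k(T_jP_{j-1})\ge s_k(T_jP_{j-1}T_{j-1})\ge s_k(U)-\tau\ge1/2.$$

So $T_j$ is bounded below by $1/2$ on the range of $P_{j-1}$. A unit vector $x$ in the range of $1-Q$ has $\|Ux\|\le\tau$, and hence $\|T_jP_{j-1}T_{j-1}x\|\le2\tau$. It follows that $\|P_{j-1}T_{j-1}x\|\le4\tau$ and $\|T_{j-1}x\|\le5\tau$.

By (3) and (6), the channel $B_j=T_{j-1}U^\dagger$ therefore satisfies

$$B_jT_jT_{j-1}=T_{j-1}U^\dagger U\approx_{\delta_j}T_{j-1}Q\approx_{\delta_j}T_{j-1}.$$

Composing with $T_{j-1}^\dagger$ gives $B_jT_j\Phi_{j-1}\approx_{\delta_j}\Phi_{j-1}$. By (7), $\Phi_{j-1}\mathrm{Enc}_{j-1}\approx_{\delta_j}\mathrm{Enc}_{j-1}$. Together with (8), these relations give

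$$(\mathrm{Dec}_{j-1}B_j\mathrm{Enc}_j)(F_j\mathrm{Enc}_{j-1})\approx_{\delta_j}\mathrm{Dec}_{j-1}B_jT_j\mathrm{Enc}_{j-1}\approx_{\delta_j}\mathrm{id}.$$

By Proposition 9, $F_j\mathrm{Enc}_{j-1}$ is within $D^{O(1)}\delta_j$ of a $*$-isomorphism. Use these isomorphisms to identify all $\mathcal A_j$ with one algebra $\mathcal A$ of $d\times d$ block-diagonal matrices, where $d\le D^2$. Let $\Pi$ be the pinching onto $\mathcal A$, and extend each $\mathrm{Enc}_j$ to all $d\times d$ matrices by applying $\Pi$ first. Then

$$F_j\mathrm{Enc}_{j-1}\approx_{\delta_j}\Pi.\tag{9}$$

*Step 4: errors become resets.* By (8) and Proposition 2(1), there are $\xi_j\le D^{O(1)}\eta_j$ such that

$$T_j\le(1+\xi_j)\,\mathcal E_jF_j,\qquad\mathcal E_j=\frac{\mathrm{Enc}_j+\xi_j\mathcal R}{1+\xi_j}.$$

By (9), there are likewise $\zeta_j\le D^{O(1)}\delta_j$ such that

$$F_j\mathcal E_{j-1}\le(1+\zeta_j)\Lambda_j,\qquad\Lambda_j=\frac{\Pi+\zeta_j\mathcal R}{1+\zeta_j}.$$

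Start with a purification of the left bond state, and apply dilations of $F_1,\Lambda_2,\dots,\Lambda_m,\mathcal E_m$ in this order. By Proposition 2(2), a contraction on the environment of $\Lambda_j$ converts its dilation into the composed dilations of $\mathcal E_{j-1}$ and $F_j$. A second contraction, on the environments of $F_j$ and $\mathcal E_j$, converts their composed dilations into $V_{I_j}$.

After these two parallel rounds, the vector is exactly $\sqrt p\,\Omega_I$, where

$$p=\prod_j(1+\xi_j)^{-1}\prod_j(1+\zeta_j)^{-1}\ge e^{-D^{O(1)}\kappa}\ge\tfrac12$$

by (5). Embed each contraction in a unitary of dimension $D^{O(1)}$, and take the AND of the success flags as the herald.

*Step 5: the chain of resets has constant depth.* It remains to apply the dilations of $\Lambda_2,\dots,\Lambda_m$ together. Let $p_j=\zeta_j/(1+\zeta_j)$, and let $[x]$ label the summand of $\mathcal A$ containing the basis vector $x$. With the environment written first, a dilation of $\Lambda_j$ is

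$$|x\rangle\mapsto\sqrt{1-p_j}\,|0,0,[x]\rangle|x\rangle+\sqrt{p_j/d}\,\sum_y|1,y,x\rangle|y\rangle.$$

The amplitudes of the first two entries $(f_j,y_j)$ do not depend on $x$, so prepare these entries independently for all $j$. Let $y_1$ be the input, and set $f_1=f_{m+1}=1$.

The value $z_j$ arriving at position $j$ is the word $y_i$ at the last flagged position $i<j$. Compute all $z_j$ by the segmented copy. Write $[z_j]$ or $z_j$ into the third entry according to $f_j$, write $z_{m+1}$ into the output, and uncompute. Finally erase $y_1$, which equals the value stored at the next flagged position, by a segmented copy in the opposite direction. The depth is $O(1)$ and the width is as claimed. ∎

### C. Almost Linearly Many Qubits

Passing from a node to its children requires every eigenvector of $\sigma_I$, including those of very small weight. Extracting all of them from $\Omega_I$ would take too many copies. We prepare the light eigenvectors recursively, at lower accuracy.

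**Theorem 11.** *For all integers $q_0\ge1$ and $q\ge0$ there is $c\ge1$ with the following property. If $M\ge2$ and $n\le M^{q_0}$, every $\psi\in\mathrm{MPS}(n,D)$ can be prepared with error at most $nD^cM^{-q}$, in depth at most $D^c$ and width at most $nM^4(D\log_2M)^c$.*

*Proof.* We use induction on $q$, for all $D$ at once. Constants may depend on $q_0$ and $q$. For $q=0$ the empty circuit suffices. Assume the claim for $q$, with constant $c$.

*The tree.* Apply (2) with $\lambda=M^{-2(q+1)}$, at error $O(nDM^{-q-1})$. Take $\tau$ as in Theorem 10 and $b=\max(2,\lfloor\log_DM\rfloor)$. Then $\ell\le D^{O(1)}b$, so Theorem 7 gives a tree of height $O(D^2\log D)$.

At a node $I$, let $\phi_1,\dots,\phi_r$ be an eigenbasis of $\sigma_I$ in $G_I$, with eigenvalues $\mu_a$ and $r\le D^2$. By (1), the map $J_I:|a\rangle\mapsto\phi_a$ is an isometry from the register of $I$ into the registers of its children. Applying these isometries from the root downward produces $\psi$. At a leaf, $J_I$ is a local operation. Fix an internal node with $m$ children.

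*Heavy eigenvectors.* The state $\Omega_I$ can be heralded in constant depth with probability at least $D^{-4}M^{-2}$. For a stable node this is Theorem 10. Otherwise $m\le b$. In that case prepare $\Omega_{I_1}$ and the states obtained by applying each other $V_{I_j}$ to half of a maximally entangled pair. Projecting adjacent bonds onto maximally entangled states gives $\Omega_I$ with probability at least $D^{-2b}$.

Call $a$ *heavy* if $\mu_a\ge M^{-2}$, and *light* otherwise. A projection on the purifying system of $\Omega_I$ produces $\phi_a$ with probability $\mu_a$. By Proposition 4, each heavy $\phi_a$ can be prepared exactly in depth $O(1)$ and width $mM^4(D\log_2M)^{O(1)}$.

*Light eigenvectors.* By (1), each $\phi_a$ belongs to $\mathrm{MPS}(m,D^2)$ as a state of the children. The induction hypothesis prepares it with error $\delta=mD^{2c}M^{-q}$, in depth $D^{2c}$ and width $mM^4(D^2\log_2M)^c$.

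*The isometry.* We use a product of reflections, as in [21]. Give the input register an extra blank value $0$, and put

$$v_a=\big(|a\rangle|0\rangle-|0\rangle|\phi_a\rangle\big)/\sqrt2.$$

These vectors are orthonormal, and the product of the reflections $1-2|v_a\rangle\langle v_a|$ sends $|a\rangle|0\rangle$ to $|0\rangle|\phi_a\rangle$ for every $a$. A controlled preparation of $\phi_a$ prepares a vector $\tilde v_a$ within $\delta$ of $v_a$, with equality for heavy $a$. Conjugating the reflection about the all-zero state by this circuit gives the reflection about $\tilde v_a$.

Apply the light reflections first. The first register of $\tilde v_a$ holds only $a$ or $0$, so these reflections fix every heavy input. The circuit is thus exact on heavy inputs, and it differs from the ideal product by at most $2r\delta$ in operator norm. In the ideal top-down preparation, the light part of the input has norm at most $D/M$. The error contributed by this node is therefore at most $2D^3\delta/M$.

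Errors add over the nodes, and the numbers of children sum to at most $2n$. The total error is $nD^{O(1)}M^{-q-1}$. Nodes on one level act in parallel, so the depth is $D^{O(1)}$. Summing the widths gives $nM^4(D\log_2M)^{O(1)}$, since the reflections cost only logarithmic factors. This proves the claim for $q+1$. ∎

## IV. An Absolute Number of Blocks

The circuit above treats the levels of the tree one after another. We now prepare all nodes in advance and connect them simultaneously. Port-based teleportation suits this purpose because the receiver applies no correction and only selects a register.

### A. Teleportation in Constant Depth

**Theorem 12.** *For every $d$ there is $c_d$ with the following property. For $0<\delta<1/2$, there are $K\le\delta^{-c_d}$ and a circuit of absolute constant depth and width at most $\delta^{-c_d}$. It acts on a $d$-dimensional input and on the halves $A_1,\dots,A_K$ of $K$ maximally entangled pairs $A_iB_i$. It outputs an index $i$ such that the channel from the input to the selected register $B_i$ is within $\delta$ of the identity in diamond norm.*

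*Proof.* Constants may depend on $d$, except in depth bounds. Add a level $\bot$, called a *hole*, to each $A_i$. Write the pairs as $d^{-K/2}\sum_s|s\rangle_A|s\rangle_B$. Let $n_a$ count the letter $a$ in $s$, and put $\nu=K/d$. Call $s$ *typical* if all $|n_a-\nu|\le K^{2/3}$. By Chebyshev's inequality, the other strings have total weight $O(K^{-1/3})$.

Let $\chi_{a,s}$ be the uniform superposition of the strings obtained from $s$ by replacing one letter $a$ with a hole. Then

$$d^{-K/2}\sum_s\sqrt{\frac{n_a}{\nu}}\,|\chi_{a,s}\rangle_A|s\rangle_B=\frac1{\sqrt K}\sum_i|\bot\rangle_{A_i}|a\rangle_{B_i}\otimes(\text{the other pairs}).$$

The right side describes perfect teleportation to the port marked by the hole. Replacing $\sqrt{n_a/\nu}$ by $1$ changes the left side by $O(K^{-1/2})$. It therefore suffices to implement $|a\rangle|s\rangle\mapsto|0\rangle|\chi_{a,s}\rangle$ with small error for every $a$ and every typical $s$. Errors for different $s$ are orthogonal because of $B$, and superposing the inputs $a$ costs a factor at most $\sqrt d$. We output the position of the first hole, or $1$ if there is none.

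*Creating the hole.* Fix $\theta>0$ with $\theta e^{-\theta}=1/4$. Controlled on $a$, rotate each $A_i$ in the plane of $|a\rangle$ and $|\bot\rangle$, so that $a$ becomes a hole with probability $\theta/\nu$. The component with exactly one hole is $(\frac12+O(K^{-1/3}))\chi_{a,s}$.

One round of amplitude amplification produces $\chi_{a,s}$ with error $O(K^{-1/3})$. The reflection about $|s\rangle$ can be replaced by the reflection about the subspace without holes, because $s$ is the only such string that occurs.

It remains to erase $a$. For this we construct a test that reads $a$ from $\chi_{a,s}$ without knowing $s$.

*A test for oscillators.* Let $\Delta(\alpha)=\exp(\alpha\hat b^\dagger-\bar\alpha\hat b)$ be the displacement operator of one oscillator. If $\alpha$ has density $e^{-|\alpha|^2/2}/2\pi$, the Weyl expansion of the vacuum projector says that $\mathbb E\,\Delta(\alpha)=\frac12|0\rangle\langle0|$.

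Draw $m$ independent samples, where $m$ is a power of two, and let $S=\frac1m\sum_x\Delta(\alpha_x)$. Each of the vectors

$$S|0\rangle-\tfrac12|0\rangle,\qquad S^\dagger|0\rangle-\tfrac12|0\rangle,\qquad S|1\rangle$$

has expected squared norm at most $1/m$, and $\mathbb E\sum_x|\alpha_x|^2=2m$. Fix samples for which all three norms are $O(m^{-1/2})$ and all $|\alpha_x|=O(\sqrt m)$.

Let $U$ be $\sum_x|x\rangle\langle x|\otimes\Delta(\alpha_x)$ conjugated by Hadamard gates on the control register, and let $R=2|0\rangle\langle0|-1$ on that register. Then

$$\langle0|URU^\dagger RU|0\rangle=4SS^\dagger S-3S.$$

The control thus returns to zero with probability $1-O(m^{-1/2})$ if the oscillator is empty, and with probability $O(1/m)$ if it holds one quantum. Run this test on $d$ oscillators in parallel. With three joint displacements, it identifies $a$ from the state $|1_a\rangle$, which has one quantum in oscillator $a$ and none elsewhere. The failure probability is $O(m^{-1/2})$.

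*The same test for holes.* In the spirit of the Holstein–Primakoff approximation [22], replace the joint displacement by $\alpha\in\mathbb C^d$ with $u(\alpha)^{\otimes K}$, where

$$u(\alpha)=\exp\Big(\nu^{-1/2}\sum_{c=1}^d\big(\alpha_c|\bot\rangle\langle c|-\bar\alpha_c|c\rangle\langle\bot|\big)\Big).$$

In both versions, the success probability is the same linear combination of expectations of products of six displacements. The absolute values of the coefficients sum to $m^{O(1)}$. To compare one such expectation, let $u=u(\alpha^1)\cdots u(\alpha^6)$ and put

$$\beta=\sum_p\alpha^p,\qquad Y_c=-\frac12\sum_p|\alpha_c^p|^2-\sum_{p<q}\bar\alpha_c^p\alpha_c^q.$$

For oscillators, the expectation in $|1_a\rangle$ is $(1-|\beta_a|^2)\exp(\sum_cY_c)$, and the exponential has modulus at most $1$. For holes, direct calculation gives

$$\langle\chi_{a,s}|u^{\otimes K}|\chi_{a,s}\rangle=\left(\frac{u_{\bot\bot}}{u_{aa}}+(n_a-1)\frac{u_{\bot a}u_{a\bot}}{u_{aa}^2}\right)\prod_cu_{cc}^{\,n_c}.$$

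Take $K$ to be a large fixed power of $m$. Taylor expansion yields

$$u_{cc}=1+Y_c/\nu+O\big((m/\nu)^{3/2}\big),\qquad u_{\bot\bot}=1+O(m/\nu),$$

$$u_{\bot a}=\beta_a/\sqrt\nu+O(m/\nu),\qquad u_{a\bot}=-\bar\beta_a/\sqrt\nu+O(m/\nu).$$

For typical $s$, the two expectations differ by $m^{O(1)}K^{-1/3}$. If the power is large enough, the test reads $a$ from $\chi_{a,s}$ with failure probability $O(m^{-1/2})$.

Run the test, subtract its answer from the input register, and run the test backward. This erases $a$ with error $O(m^{-1/4})$. Taking $m$ to be a large multiple of $\delta^{-4}$ gives the required accuracy.

The circuit uses an absolute number of rounds of three kinds: operations on the control registers, tests on the number and position of holes, and controlled rotations of all $A_i$. The tests have constant-depth AND/OR/NOT circuits of polynomial size. For a controlled rotation, fan out the controls, apply a unitary of dimension $m^{O(1)}$ at each port, and undo the fan-out. Proposition 3 gives absolute constant depth and polynomial width. ∎

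### B. Connecting All Nodes at Once

**Theorem 13.** *There is a function $g$ such that every $N$-qubit MPS of bond dimension at most $D$ is within trace distance $\epsilon$ of the reduced output of a circuit of absolute constant depth and width $(N/\epsilon)^{g(D)}$.*

*Proof.* Let $M=\lceil CND/\epsilon\rceil$ for a large constant $C$. Take the truncation, the tree and the heavy eigenvectors from the proof of Theorem 11, with $q_0=1$ and $q=0$. The height is $h=O(D^2\log D)$. Every node has a heavy eigenvector, since $M\ge D$.

For a node $I$, write $\Omega_I=\sum_a\sqrt{\mu_a}\,|e_a\rangle|\phi_a\rangle$. With probability at least $M^{-2}$, the contraction $\sum_{a\text{ heavy}}(M\sqrt{\mu_a})^{-1}|a\rangle\langle e_a|$ turns it into

$$\Gamma_I\propto\sum_{a\text{ heavy}}|a\rangle|\phi_a\rangle.$$

By Proposition 4, $\Gamma_I$ can be prepared exactly in absolute constant depth and width $M^{O(1)}$. It is a maximally entangled pair with $J_I$ already applied to its second half.

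Prepare one copy of $\Gamma_I$ for the root. For each copy of a node and each child $I'$ of that node, prepare $K$ copies of $\Gamma_{I'}$. Here $K$ is given by Theorem 12, with $\delta=1/M$ and with $d$ the number of heavy labels of $I'$. In total there are at most $NM^{O_D(h)}$ copies, and we prepare them all in parallel.

Next consider the register that a copy of a node holds for its child $I'$. Apply a channel that preserves the heavy subspace and replaces light labels by a fixed heavy label. Teleport the result into the $K$ corresponding copies of $\Gamma_{I'}$. These operations act on disjoint registers, so we perform all of them simultaneously.

Call a copy *selected* if every teleportation on its path from the root chose that path. Each site has exactly one selected leaf copy, which an AND of equality tests identifies. XOR its physical qubit into the output qubit for that site, and XOR the output back to erase the original. Discard everything else. The total depth is an absolute constant, and the width is $(N/\epsilon)^{g(D)}$ for a suitable $g$.

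To bound the error, note that the teleportations commute and may be analyzed from the root downward. Operations inside unselected subtrees touch only discarded qubits. At a selected node, the light labels have weight at most $D^2/M^2$ in the ideal state, so replacing them costs $O(D/M)$ in trace distance. The teleportation then applies $J_I$ with error at most $1/M$. There are fewer than $2N$ nodes, so the total error, including truncation, is $O(ND/M)\le\epsilon$. ∎

## V. Conclusion and Discussion

Our first result is that the number of MPQC blocks needed for an MPS is independent of its length, with almost linearly many qubits and polynomial dependence on the bond dimension. This includes every TPQC with the MPS layout of [1], however long its sequential circuit is. A fan-out gate can be implemented in constant depth with measurements and parity feedforward [7], so the same bounds hold for adaptive circuits with unrestricted connectivity.

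Our second result is that one absolute number of blocks serves all bond dimensions, with polynomially many qubits for each fixed $D$. Once ancillas and a small error are allowed, the block count asserted in [1] therefore holds with $O(1)$ in place of $\mathrm{poly}(\log D)$.

These are statements about expressive power. The constants are large, the CNOT gates are not geometrically local, and we do not show that training finds the parameters. We also parallelize only the output state of a sequential circuit. Parallelizing its action on arbitrary inputs would place $\mathsf{NC}^1$ in constant quantum depth with fan-out, by Barrington's theorem [23].

We do not know whether Theorem 6 has an exact version or an ancilla-free version with $\mathrm{poly}(D)$ blocks. For TPQCs on a balanced tree with bounded bond dimension, the argument of Section IV gives $O(1)$ blocks on $(N/\epsilon)^{O(\log N)}$ qubits. Whether polynomially many qubits suffice there is also left open.
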